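# Separating ARMA-GARCH components using gSOBI: an exact condition for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized SOBI (gSOBI) estimator separates independent time series by maximizing a weighted sum of their squared linear and quadratic autocovariances. In this paper we ask whether the ARMA part of an ARMA-GARCH component can turn its volatility clustering against this criterion. We show that, for heteroscedastic GARCH(1,1) noise with parameters $\alpha$ and $\beta$, the estimator is consistent for all ARMA filters, lags and weights if and only if $3\alpha+\alpha\beta+\beta^2\ge1$. The proof rests on a sharp inequality for the squares of two linear functionals of a GARCH process. For every parameter value outside this region there are lags and a causal invertible filter for which the true unmixing matrix minimizes the criterion, and the estimator converges to the worst possible mixture. No choice of positive lags and weight avoids this in the whole model. Adding lag zero restores consistency for any three positive lags, but not for every four.

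*Keywords:* Blind Source Separation, Contrast Function, Fourth-Order Cumulant, Independent Component Analysis, Minimum Distance Index, Volatility Clustering

## 1 Introduction

Independent component analysis (ICA) recovers mutually independent series from their linear mixtures. For time series, the separation can be based on serial dependence. SOBI (Belouchrani et al., 1997) uses linear autocovariances. Methods aimed at volatility clustering use lagged fourth-order cumulants (Hyvärinen, 2001), lagged fourth-moment matrices (Matilainen et al., 2015) or autocovariances of nonlinear functions of the series (Shi et al., 2009; Matilainen et al., 2017). Miettinen et al. (2018) combined linear and quadratic autocovariances in the gSOBI estimator, with ARMA-GARCH components as the main model.

Theorem 1 of Miettinen et al. (2018) states that gSOBI is consistent under a pairwise nondegeneracy condition, and the authors note that identically distributed ARMA-GARCH components can be separated. Their proof expands the estimating equations around the true unmixing matrix. It does not examine whether that matrix maximizes the criterion. The usual convexity argument for contrast functions (Comon, 1994) settles this when the lagged fourth-order cumulants of the components are nonnegative. One might expect them always to be so, since GARCH noise is leptokurtic and has positively correlated squares. Formulas for the moments involved are known (Palma and Zevallos, 2004; Miettinen et al., 2018), but we know of no earlier study of the sign of these cumulants over all filters.

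We find exactly the GARCH(1,1) parameters for which no filter produces a negative cumulant. We then show that one lag at which a negative cumulant is possible suffices to make gSOBI inconsistent for some filter, whichever other positive lags are used. Together these results give a necessary and sufficient condition for consistency. They also show that the consistency statement cited above does not hold in general for the maximizer of the criterion.

Section 2 recalls the model and the estimator, and Section 3 treats the sign of the cumulants. Section 4 contains the consistency results and a modification which works in the whole model. Examples follow in Section 5 and conclusions in Section 6. All proofs are in the Appendix.

## 2 Independent component model and the gSOBI estimator

Let $\boldsymbol x_t=\boldsymbol\Omega\boldsymbol s_t$, $t\in\mathbb Z$, where $\boldsymbol\Omega$ is an invertible $p\times p$ matrix and $p\ge2$. The components of $\boldsymbol s$ are independent stationary series with zero means, unit variances and finite fourth moments. For any such univariate series $y$ and any lag $\tau\ge0$, write

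$$\mu_\tau(y)=\mathrm E(y_ty_{t+\tau}),\qquad \nu_\tau(y)=\mathrm E(y_t^2y_{t+\tau}^2)-1,\qquad \kappa_\tau(y)=\nu_\tau(y)-2\mu_\tau(y)^2 .$$

Thus $\kappa_\tau(y)$ is the joint cumulant of $(y_t,y_t,y_{t+\tau},y_{t+\tau})$. The values for the $j$th component are denoted by $\mu_{\tau j}$, $\nu_{\tau j}$ and $\kappa_{\tau j}$.

Fix a weight $0\le b<1$ and nonempty finite lag sets $\mathcal T_1$ and $\mathcal T_2$. The lags are positive, except in Section 4.2. The gSOBI criterion for $\boldsymbol\Gamma=(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_p)^T$ is

$$\sum_{j=1}^p\Big(b\sum_{\tau\in\mathcal T_1}\mu_\tau(\boldsymbol\gamma_j^T\boldsymbol x)^2+(1-b)\sum_{\tau\in\mathcal T_2}\nu_\tau(\boldsymbol\gamma_j^T\boldsymbol x)^2\Big),\tag{1}$$

subject to $\boldsymbol\Gamma\operatorname{cov}(\boldsymbol x_t)\boldsymbol\Gamma^T=\boldsymbol I_p$. The excluded value $b=1$ gives SOBI. The constraint says that $\boldsymbol U=\boldsymbol\Gamma\boldsymbol\Omega$ is orthogonal, and we write $J(\boldsymbol U)$ for (1).

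The estimator $\hat{\boldsymbol\Gamma}$ is any global maximizer of the sample version of this problem, computed from $\boldsymbol x_1,\dots,\boldsymbol x_n$. We call it *consistent* if the distance from $\hat{\boldsymbol\Gamma}\boldsymbol\Omega$ to the set of signed permutation matrices tends to zero almost surely. Its error is measured by the minimum distance index (Ilmonen et al., 2010),

$$\hat D=(p-1)^{-1/2}\inf_{\boldsymbol C}\|\boldsymbol C\hat{\boldsymbol\Gamma}\boldsymbol\Omega-\boldsymbol I_p\|_F\in[0,1],$$

where $\boldsymbol C$ ranges over the matrices with exactly one nonzero entry in each row and column.

For $j\ne l$, put

$$\begin{aligned}\eta_{\tau jl}&=\nu_{\tau j}^2+\nu_{\tau l}^2-2(\nu_{\tau j}+\nu_{\tau l})\mu_{\tau j}\mu_{\tau l}\\&=\tfrac12(\nu_{\tau j}-\nu_{\tau l})^2+\tfrac12(\nu_{\tau j}+\nu_{\tau l})\big(\kappa_{\tau j}+\kappa_{\tau l}+2(\mu_{\tau j}-\mu_{\tau l})^2\big).\end{aligned}\tag{2}$$

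The following is assumption (A3) of Miettinen et al. (2018), with $\mathcal T_1$ disregarded when $b=0$.

**(A)** For each $j\ne l$, either $b>0$ and $\mu_{\tau j}\ne\mu_{\tau l}$ for some $\tau\in\mathcal T_1$, or $\eta_{\tau jl}\ne0$ for some $\tau\in\mathcal T_2$.

## 3 Lagged cumulants in the ARMA-GARCH model

From now on each component, with its own filter and parameters, has the form

$$s_t=\sum_{i\ge0}\psi_iz_{t-i},\qquad z_t=\sigma_t\epsilon_t,\qquad\sigma_t^2=1-\alpha-\beta+\alpha z_{t-1}^2+\beta\sigma_{t-1}^2,\tag{3}$$

where the $\epsilon_t$ are iid standard normal and $\alpha,\beta\ge0$. A *filter* is any real sequence $(\psi_i)_{i\ge0}$ with $\sum\psi_i^2=1$. We assume $3\alpha^2+2\alpha\beta+\beta^2<1$, which is the condition for finite fourth moments (Bollerslev, 1986). A component is *heteroscedastic* if $\alpha>0$. Otherwise it is Gaussian and every $\kappa_\tau$ vanishes.

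Let $C_0=\mathrm E(z_t^4)/3-1$, and let $C_h=\operatorname{cov}(z_t^2,z_{t+h}^2)$ for $h\ne0$. With $\rho=\alpha+\beta$, the standard moment formulas (Bollerslev, 1986, 1988) read

$$C_0=\frac{2\alpha^2}{1-\rho^2-2\alpha^2},\qquad C_1=\frac{2\alpha(1-\beta\rho)}{1-\rho^2-2\alpha^2},\qquad C_{\pm h}=\rho^{h-1}C_1\quad(h\ge1).$$

For $\alpha>0$ we set $\lambda=3C_0/C_1=3\alpha/(1-\alpha\beta-\beta^2)$.

**Definition 1.** A lag $\tau\ge1$ is *safe* for $(\alpha,\beta)$ if $\kappa_\tau(s)\ge0$ for every filter in (3). Otherwise it is *unsafe*.

**Theorem 1.** *For $\alpha>0$ the following are equivalent.*

*(i) The parameters satisfy*

$$3\alpha+\alpha\beta+\beta^2\ge1.\tag{4}$$

*(ii) All $X$ and $Y$ in the closed linear span of $(z_t)$ satisfy*

$$\operatorname{cov}(X^2,Y^2)\ge2\operatorname{cov}(X,Y)^2 .$$

*(iii) Every lag is safe.*

*Under these conditions $\kappa_\tau(s)>0$ for every filter and every $\tau\ge1$.*

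For Gaussian noise, (ii) holds with equality. If the volatility is independent of $(\epsilon_t)$, as in a stochastic volatility model, then $(C_h)$ is the autocovariance sequence of $\sigma_t^2$, and (ii) follows from positive definiteness whenever all $C_h\ge0$. That argument never applies to GARCH noise, because $C_1>C_0$ for all $\alpha>0$.

The next theorem gives information outside the region (4).

**Theorem 2.** *Let $\alpha>0$, $\tau\ge1$ and $r=\rho^\tau$.*

*(i) The lag $\tau$ is safe if*

$$\rho\lambda+r^2+\frac{r(3r-1)}{2(1+r)}\ge1 .$$

*In particular, it is safe if $(\alpha+\beta)^\tau\ge5/6$.*

*(ii) A lag $\tau\ge2$ is unsafe if $6\rho^{\tau-2}\le1-\lambda$. Every lag is unsafe if $\lambda(1-\rho^2)<2(1-3\rho)$.*

*(iii) If the filter is that of a causal ARMA(1,1) process, or has nonnegative coefficients, then $\kappa_\tau(s)\ge0$ for all $(\alpha,\beta)$.*

For ARCH(1) noise, that is, $\beta=0$, all lags are therefore safe when $\alpha\ge1/3$, and all lags are unsafe when $0<\alpha\le2/9$.

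## 4 Consistency of the gSOBI estimator

### 4.1 Positive lags

The failures which we find are of the following strong kind. Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows. One exists, for example, whenever $p$ is a power of two.

**Definition 2.** A process *reverses* the criterion if the following hold whenever the components are $p\ge2$ independent copies of it.

- Assumption (A) is satisfied.
- The signed permutation matrices are exactly the global **minimizers** of $J$.
- Almost surely $\liminf_n\hat D>0$, and $\hat D\to1$ if a Hadamard matrix of order $p$ exists.

**Theorem 3.** *Fix $0\le b<1$ and sets $\mathcal T_1,\mathcal T_2$ of positive lags.*

*(i) If (A) holds and $\kappa_{\tau j}\ge0$ for all $\tau\in\mathcal T_2$ and all $j$, then gSOBI is consistent. The sign condition holds, in particular, if every lag in $\mathcal T_2$ is safe for every component.*

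*(ii) If one lag in $\mathcal T_2$ is unsafe for $(\alpha,\beta)$, then some causal and invertible ARMA-GARCH process with these parameters reverses the criterion.*

Part (i) is the familiar convexity argument. Part (ii) shows that, as a guarantee over all filters, this argument cannot be improved. Combining Theorem 3 with Section 3 gives our main conclusions.

**Corollary 1.** *Let all components have the GARCH parameters $(\alpha,\beta)$, with $\alpha>0$. Then gSOBI is consistent for all causal invertible ARMA filters, all lag sets and all $b<1$ if and only if*

$$3\alpha+\alpha\beta+\beta^2\ge1 .$$

*More generally, gSOBI is consistent whenever each heteroscedastic component satisfies (4) with its own parameters, and the condition in (A) holds for each pair of Gaussian components.*

**Corollary 2.** *Let $\beta=0$ and $0<\alpha\le2/9$. For every $b<1$ and all sets of positive lags, some causal invertible ARMA-GARCH process with these parameters reverses the criterion.*

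The processes in Corollary 2 have finite eighth moments, since $105\alpha^4<1$. They thus meet the assumptions of Miettinen et al. (2018). The true unmixing matrix still solves the population estimating equations of that paper, but it does so as a minimum.

The inconsistency does not depend on the components being exactly alike. Take $\tau\in\mathcal T_1$, multiply the filter of the $j$th copy by $1+\varepsilon_jB^\tau$, where $B$ is the backshift operator, and standardize. For small $\varepsilon_j$ the function $J$ changes uniformly little, so its maximizers stay away from the signed permutations. The derivative of $\mu_{\tau j}$ at $\varepsilon_j=0$ is

$$1+\mu_{2\tau}-2\mu_\tau^2=\tfrac12\operatorname{var}(s_{t+\tau}+s_{t-\tau}-2\mu_\tau s_t)>0 .$$

Distinct small $\varepsilon_j$ hence give distinct autocorrelations at lag $\tau$. In the resulting model SOBI is consistent and gSOBI is not.

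### 4.2 Adding lag zero

One remedy is to replace $\nu_\tau$ in (1) by the cumulant $\kappa_\tau$ used by Hyvärinen (2001), after which the convexity argument works for either sign. Another remedy keeps the criterion and its estimating equations as they are and includes lag zero, as the methods of Matilainen et al. (2015) do. The next theorem determines how much weight lag zero needs.

**Theorem 4.** *Let $\mathcal T_2=\{0\}\cup\mathcal T$, where $\mathcal T$ is a finite set of positive lags, and multiply the lag zero terms in (1) by a constant $c>0$.*

*(i) If $c\ge|\mathcal T|/3$, the estimator is consistent for all components of the form (3) which satisfy (A). The condition in (A) is automatic for any pair containing a heteroscedastic component.*

*(ii) If $c<|\mathcal T|/3$ and all lags in $\mathcal T$ are odd, some causal invertible ARMA-GARCH process with finite eighth moments reverses the criterion.*

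With $c=1$, gSOBI is thus consistent in the whole model for $\mathcal T_2=\{0,1,2,3\}$, but not for $\mathcal T_2=\{0,1,3,5,7\}$.

The proof of consistency in (i) uses only ergodicity and the bounds $\kappa_0\ge0$ and $\kappa_\tau\ge-\kappa_0/3$. The bounds hold for any filter of a noise whose signs are iid, symmetric and independent of its absolute values, provided that all $C_h\ge0$.

The asymptotic expansion of Miettinen et al. (2018) divides by

$$2b\sum_{\tau\in\mathcal T_1}(\mu_{\tau j}-\mu_{\tau l})^2+4(1-b)\sum_{\tau\in\mathcal T_2}\eta_{\tau jl}.\tag{5}$$

We check in the Appendix that (5) is positive under Theorem 3(i), and under Theorem 4(i) with $c=1$.

## 5 Examples

### 5.1 A low-order counterexample

By Theorem 2(iii), ARMA(1,1) components never reverse the criterion. One more autoregressive term can. Consider the causal invertible filter proportional to $(1+\theta B)/(1+\theta^2B^2)$, where $0<\theta<1$. Its coefficients are proportional to $1,\theta,-\theta^2,-\theta^3,\theta^4,\dots$. With $\xi=\theta^2$, summing geometric series in formula (7) below gives

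$$\mu_1=\theta\,\frac{1-\xi}{1+\xi},\qquad\kappa_1=C_1\frac{1-\xi}{1+\xi}\Big(\lambda\xi+\frac{1+\xi^2}{1-\rho\xi}-\frac{4\xi^2}{1+\rho\xi}\Big).$$

For $\theta=0.9$, $\alpha=0.1$ and $\beta=0$ we get $\kappa_1\approx-0.0083$ and $\nu_1\approx0.0096$. By Lemma 2 in the Appendix, the standardized version of

$$s_t=-0.81s_{t-2}+z_t+0.9z_{t-1}$$

reverses the criterion with $\mathcal T_2=\{1\}$, for every $b<1$ and every $\mathcal T_1$. The cumulant is small, so long series would be needed to observe the limit.

### 5.2 Parameter values in earlier work

Table 1 lists the GARCH parameters in the simulations and in the exchange rate application of Miettinen et al. (2018). Their fitted series 1 and 3 are omitted because those parameters violate the fourth moment condition.

**Table 1.** Lags shown to be safe or unsafe by Theorems 1 and 2.

| Series | $\alpha$ | $\beta$ | $3\alpha+\alpha\beta+\beta^2$ | Safe | Unsafe |
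|---|---|---|---|---|---|
| Simulation 1 | 0.15 | 0.70 | 1.045 | all | none |
| Simulation 2 | 0.10 | 0.80 | 1.020 | all | none |
| Simulation 3 | 0.05 | 0.90 | 1.005 | all | none |
| Fitted 2 | 0.051 | 0.820 | 0.867 | $\tau\le3$ | $\tau\ge21$ |
| Fitted 4 | 0.050 | 0.905 | 1.014 | all | none |
| Fitted 5 | 0.087 | 0.833 | 1.027 | all | none |
| Fitted 6 | 0.086 | 0.875 | 1.099 | all | none |
| Fitted 7 | 0.021 | 0.938 | 0.963 | $\tau\le14$ | $\tau\ge69$ |

The boundary of (4) runs through the range of fitted values, and all three simulation designs lie just inside the region. The lags $1,2,3$ used in that paper are safe in every row.

## 6 Conclusion

A linear filter can give a GARCH process a negative lagged fourth-order cumulant exactly when $\alpha>0$ and $3\alpha+\alpha\beta+\beta^2<1$. The same inequality describes the parameters at which gSOBI can be inconsistent. Under (A), consistency for all filters is ensured by using only quadratic lags with $(\alpha+\beta)^\tau\ge5/6$. Without any knowledge of the parameters, it is ensured by giving lag zero one third of the total weight of the positive quadratic lags.

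Outside the region (4), Theorem 2 gives only inner and outer bounds for the set of safe lags. Our results also concern the global maximizer, and make no claim about the convergence of a particular algorithm.

## Appendix

### Cumulants of linear functionals

Sequences are indexed by $\mathbb Z$ and extended by zeros where necessary. The signs of the $z_t$ are iid, symmetric and independent of the absolute values. Hence

$$\operatorname{cum}(z_i,z_j,z_k,z_l)=C_{i-k}\delta_{ij}\delta_{kl}+C_{i-j}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$

It follows that, for $f,g\in\ell^2$, the series $X=\sum f_jz_{-j}$ and $Y=\sum g_jz_{-j}$ converge in $L^4$. With $v_j=f_jg_j$, the difference $\operatorname{cov}(X^2,Y^2)-2\operatorname{cov}(X,Y)^2$ equals

$$K(f,g)=\sum_{j,k}C_{j-k}\big(f_j^2g_k^2+2v_jv_k\big).\tag{6}$$

Separating the diagonal terms gives

$$K(f,g)=3C_0\sum_jv_j^2+\sum_{j<k}C_{k-j}\big(f_j^2g_k^2+f_k^2g_j^2+4v_jv_k\big).\tag{7}$$

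Write $K_\tau(f)$ for $K(f,g)$ with $g_j=f_{j+\tau}$, and put $M_\tau(f)=\sum_jf_jf_{j+\tau}/\sum_jf_j^2$. The filter $f/\|f\|_2$ has $\mu_\tau=M_\tau(f)$ and $\kappa_\tau=K_\tau(f)/\|f\|_2^4$. Since $\sum_hC_h<\infty$, Hölder's inequality shows that $K_\tau$ comes from a bounded four-linear form on $\ell^4$. It is therefore continuous in the $\ell^4$ norm.

### Proof of Theorem 1

The main step is the following inequality. Its proof uses a storage function in the sense of Willems (1972). We write $x_+=\max(x,0)$.

**Lemma 1.** *If $1/3\le\rho<1$, then for every $v\in\ell^2$,*

$$Q(v):=\sum_kv_k^2+2\sum_{j<k}\rho^{k-j-1}\big(|v_jv_k|+2v_jv_k\big)\ge0 .$$

*Proof.* By continuity we may assume that $v$ has finite support. Put

$$P_k=\sum_{j<k}\rho^{k-j-1}(v_j)_+,\qquad N_k=\sum_{j<k}\rho^{k-j-1}(-v_j)_+,$$

$$W_k=(P_k-3N_k)_+^2+(N_k-3P_k)_+^2 .$$

Let $Q_k$ be the sum of the terms of $Q$ whose larger index is $k$, including $v_k^2$. We claim that $W_{k+1}\le W_k+Q_k$. Since $W_k$ is nonnegative and vanishes to the left of the support, summing the claim over $k$ proves the lemma.

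Replacing $v$ by $-v$ exchanges $P$ and $N$ and preserves $W$ and $Q_k$. We may thus assume $x=v_k\ge0$. Write $d=N_k-3P_k$ and $e=P_k-3N_k$. Then $Q_k=x^2-2xd$, $P_{k+1}=\rho P_k+x$ and $N_{k+1}=\rho N_k$. The claim becomes

$$(x+\rho e)_+^2+(\rho d-3x)_+^2\le e_+^2+d_+^2+x^2-2xd .$$

Suppose that $d\le0$. The second term on the left vanishes. Since $e+d=-2(P_k+N_k)\le0$, we have $e_+\le-d$. The left side is then at most $(x+e_+)^2\le e_+^2+x^2-2xd$.

Suppose that $d>0$. Since $e+3d=-8P_k\le0$, we have $e<0$ and $\rho e\le-3\rho d\le-d$. The left side is at most $(x-d)_+^2+(d-x)_+^2=(x-d)^2$, which equals the right side. ∎

Condition (4) is equivalent to $3C_0\ge C_1$, that is, to $\lambda\ge1$. It also implies $\rho\ge1/3$, because $3\alpha+\beta\rho\le3\rho$. Formula (7) can be rearranged as

$$K(f,g)=(3C_0-C_1)\|v\|_2^2+C_1Q(v)+\sum_{j<k}C_{k-j}\big(|f_jg_k|-|f_kg_j|\big)^2 .$$

Under (4) all three terms are nonnegative, so (i) implies (ii). Taking $X=s_t$ and $Y=s_{t+\tau}$ shows that (ii) implies (iii).

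For strict positivity, take $f=\psi$ and $g_j=\psi_{j+\tau}$. If $k$ is the first index with $\psi_k\ne0$, the pair $(k-\tau,k)$ contributes $C_\tau\psi_k^4>0$ to the last sum.

It remains to show that (iii) implies (i). For $\tau\ge2$, let $f_0=f_1=f_\tau=1$, $f_{\tau+1}=-1$, and let all other $f_j$ be zero. With $g_j=f_{j+\tau}$, the only nonzero products are $v_0=1$ and $v_1=-1$. The squares $f_j^2$ equal one on $\{0,1,\tau,\tau+1\}$, and the squares $g_k^2$ equal one on $\{-\tau,1-\tau,0,1\}$. By (6),

$$\begin{aligned}K_\tau(f)&=6C_0-2C_1+2(C_{\tau-1}+2C_\tau+C_{\tau+1})+(C_{2\tau-1}+2C_{2\tau}+C_{2\tau+1})\\&=C_1\big(2(\lambda-1)+(1+\rho)^2(2+\rho^\tau)\rho^{\tau-2}\big).\end{aligned}\tag{8}$$

If (4) fails, then $\lambda<1$, and (8) is negative for all large $\tau$. ∎

### Proof of Theorem 2

(i) Let $f=\psi$ and $g_j=\psi_{j+\tau}$. Another rearrangement of (7) is

$$\frac{\rho}{C_1}K_\tau(\psi)=(\rho\lambda-1)\|v\|_2^2+\sum_{j,k}\rho^{|j-k|}v_jv_k+\sum_{j<k}\rho^{k-j}(f_jg_k+f_kg_j)^2 .$$

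The middle term is nonnegative, since $\rho^{|h|}$ is an autocorrelation sequence. In the last sum we keep only the pairs with $k-j=h\tau$, $h\ge1$. Put $R_h=\sum_j\psi_j^2\psi_{j+h\tau}^2$, so that $R_1=\|v\|_2^2$. The retained terms add up to

$$\sum_{h\ge1}r^h\Big(R_{h-1}+R_{h+1}+2\sum_jv_jv_{j+h\tau}\Big)\ge r(R_0+R_2)+r^2R_1-\frac{2r}{1+r}R_1 .$$

Here we used Parseval's identity and the bound $2\sum_{h\ge1}r^h\cos h\omega\ge-2r/(1+r)$. Moreover,

$$0\le\sum_j\big(\psi_j^2-\psi_{j+\tau}^2+\psi_{j+2\tau}^2-\psi_{j+3\tau}^2\big)^2=4R_0-6R_1+4R_2-2R_3,$$

so that $R_0+R_2\ge\frac32R_1$. Altogether,

$$\frac{\rho}{C_1}K_\tau(\psi)\ge\Big(\rho\lambda-1+r^2+\frac{r(3r-1)}{2(1+r)}\Big)R_1 .$$

The sum of the last two terms in parentheses increases for $r\ge1/3$, and it equals $25/36+15/44>1$ at $r=5/6$.

(ii) The first claim follows from (8), because $(1+\rho)^2(2+\rho^\tau)<12$. For the second, choose signs $f_0,\dots,f_{N-1}\in\{-1,1\}$ recursively so that $f_jf_{j+\tau}=(-1)^j$ for $0\le j<N-\tau$. By (6) and dominated convergence, as $N\to\infty$,

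$$\frac{K_\tau(f)}N\to\sum_{h\in\mathbb Z}C_h\big(1+2(-1)^h\big)=C_1\Big(\lambda-\frac{2(1-3\rho)}{1-\rho^2}\Big).\tag{9}$$

The limit is negative under the stated condition.

(iii) By (6), $K_\tau(\psi)\ge0$ if no two products $v_j=\psi_j\psi_{j+\tau}$ have opposite signs. This covers nonnegative filters. Up to scale, an ARMA(1,1) filter has $\psi_0=1$ and $\psi_j=(\phi+\theta)\phi^{j-1}$ for $j\ge1$, so the case $(\phi+\theta)\phi\ge0$ is covered too.

In the remaining case $\psi_j=-u\phi^j$ for $j\ge1$, with $u>0$ and $\phi\ne0$. Fix $h\ge1$ and put

$$T_j=\psi_j^2\psi_{j+h+\tau}^2+\psi_{j+h}^2\psi_{j+\tau}^2+4v_jv_{j+h}.$$

By (7) it suffices to show that $\sum_jT_j\ge0$. Only $T_0$ can be negative. With $A=\phi^{2h+2\tau}$,

$$T_0=Au^2(1+u^2-4u),\qquad T_1=6Au^4\phi^4,\qquad T_{-1}=Au^{2e}\phi^{-4},$$

where $e\in\{0,1,2\}$ counts how many of $h$ and $\tau$ exceed one. The inequality of arithmetic and geometric means gives $T_1+T_{-1}\ge4Au^{2+e}$. Hence

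$$T_{-1}+T_0+T_1\ge Au^2(1+u^2-4u+4u^e),$$

which is positive for each of the three values of $e$. ∎

### The population criterion

To treat Theorems 3 and 4 together, let $c_\tau=1$ for $\tau\ge1$ and $c_0=c$.

The process $\boldsymbol s$ is a shift-equivariant function of an iid sequence and hence ergodic. The sample constraint means that $\hat{\boldsymbol\Gamma}\boldsymbol\Omega=\hat{\boldsymbol U}\hat{\boldsymbol S}^{-1/2}$, where $\hat{\boldsymbol U}$ is orthogonal and $\hat{\boldsymbol S}$ is the sample covariance matrix of $\boldsymbol s$. The sample criterion is a polynomial in the orthogonal factor. Its coefficients are continuous functions of finitely many sample moments of order at most four. By the ergodic theorem it converges to $J$, uniformly on the orthogonal group, and $\hat{\boldsymbol S}\to\boldsymbol I_p$. Compactness then gives

$$\operatorname{dist}\big(\hat{\boldsymbol\Gamma}\boldsymbol\Omega,\ \arg\max J\big)\to0\quad\text{almost surely}.\tag{10}$$

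For a unit vector $\boldsymbol u$, put $w_i=u_i^2$. Cumulants are additive over independent series, so

$$m_\tau:=\mu_\tau(\boldsymbol u^T\boldsymbol s)=\sum_iw_i\mu_{\tau i},\qquad q_\tau:=\nu_\tau(\boldsymbol u^T\boldsymbol s)=\sum_iw_i^2\kappa_{\tau i}+2m_\tau^2 .$$

Define

$$V_\tau=\sum_iw_i\mu_{\tau i}^2-m_\tau^2,\qquad\bar\nu_\tau=\sum_iw_i\nu_{\tau i},\qquad G_\tau=\sum_iw_i\nu_{\tau i}^2-q_\tau^2 .$$

Jensen's inequality and direct substitution give

$$V_\tau\ge0,\qquad G_\tau\ge\bar\nu_\tau^2-q_\tau^2,\qquad\bar\nu_\tau-q_\tau=\sum_i\kappa_{\tau i}w_i(1-w_i)+2V_\tau .\tag{11}$$

If $\boldsymbol U$ is orthogonal with rows $\boldsymbol u_j^T$, its columns have unit length, and therefore

$$J(\boldsymbol I_p)-J(\boldsymbol U)=\sum_{j=1}^p\Phi(\boldsymbol u_j),\qquad\Phi=b\sum_{\tau\in\mathcal T_1}V_\tau+(1-b)\sum_{\tau\in\mathcal T_2}c_\tau G_\tau .\tag{12}$$

The function $\Phi$ vanishes at the signed coordinate vectors. By (10) and (12), consistency follows if $\Phi(\boldsymbol u)>0$ whenever $\boldsymbol u$ has at least two nonzero entries.

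The negative results rest on the next two lemmas.

**Lemma 2.** *A process of the form (3) with $\sum_{\tau\in\mathcal T_2}c_\tau\nu_\tau\kappa_\tau<0$ reverses the criterion.*

*Proof.* For independent copies $\eta_{\tau jl}=2\nu_\tau\kappa_\tau$, so (A) holds. Furthermore,

$$J(\boldsymbol U)=bp\sum_{\tau\in\mathcal T_1}\mu_\tau^2+(1-b)\sum_{j=1}^pH\Big(\sum_iu_{ji}^4\Big),\qquad H(y)=\sum_{\tau\in\mathcal T_2}c_\tau(2\mu_\tau^2+\kappa_\tau y)^2 .$$

The function $H$ is convex and $H'(1)=2\sum c_\tau\nu_\tau\kappa_\tau<0$. It is thus strictly decreasing on $[1/p,1]$, which is the range of $\sum_iu_{ji}^4$.

All rows attain the value $1$ exactly when $\boldsymbol U$ is a signed permutation matrix. These matrices are therefore the global minimizers, and the compact set of maximizers contains none of them. By (10), $\liminf\hat D>0$.

All rows attain the value $1/p$ exactly when $\sqrt p\,\boldsymbol U$ is a Hadamard matrix. If such matrices exist, they are the maximizers. For each of their rows $\boldsymbol u_j$ and each coordinate vector $\boldsymbol e_i$, we have $\inf_a\|a\boldsymbol u_j-\boldsymbol e_i\|^2=1-1/p$. Their minimum distance index is hence one, and (10) gives $\hat D\to1$. ∎

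The second lemma shows that one invertible ARMA filter can take its cumulants, up to a small factor, from one sequence and its autocorrelations from another.

**Lemma 3.** *Suppose that nonzero, finitely supported sequences $f$ and $g$ satisfy*

$$\sum_{\tau\in\mathcal T_2}c_\tau M_\tau(g)^2K_\tau(f)<0 .$$

*Then some causal invertible ARMA filter of the same noise has $\sum_{\tau\in\mathcal T_2}c_\tau\nu_\tau\kappa_\tau<0$.*

*Proof.* Write $A(e)=\sum_{\tau\in\mathcal T_2}c_\tau M_\tau(e)^2K_\tau(e)$.

*Step 1: a single finite sequence.* Let $g^{(N)}$ be a sum of $N$ translates of $g$. Place their supports at distance more than $\max\mathcal T_2$ from each other and from the support of $f$. For $e=f+N^{-1/3}g^{(N)}$ we have

$$\|e-f\|_4^4=N^{-1/3}\|g\|_4^4,\qquad M_\tau(e)=\frac{\|f\|_2^2M_\tau(f)+N^{1/3}\|g\|_2^2M_\tau(g)}{\|f\|_2^2+N^{1/3}\|g\|_2^2}.$$

Thus $K_\tau(e)\to K_\tau(f)$ and $M_\tau(e)\to M_\tau(g)$ as $N\to\infty$. Fix $N$ with $A(e)<0$, and translate $e$ so that its support is nonnegative.

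*Step 2: a periodic sequence.* For a nonzero sequence $y$ of period $L$, define $\bar M_\tau(y)$, $\bar K_\tau(y)$ and $\bar A(y)$ by the same formulas as before, with $j$ restricted to $0,\dots,L-1$. The index $k$ in (6) still runs over $\mathbb Z$. These quantities are continuous in $(y_0,\dots,y_{L-1})$. If $y$ is the $L$-periodic extension of $e$, dominated convergence gives $\bar A(y)\to A(e)$ as $L\to\infty$. Fix an odd $L$ with $\bar A(y)<0$.

*Step 3: a polynomial without zeros in the disc.* Let $Y(\zeta)=\sum_{j=0}^{L-1}y_j\zeta^j$. After perturbing $y_0$ slightly and possibly replacing $y$ by $-y$, we may assume that $Y$ is nonzero at all $L$th roots of unity and that $Y(1)>0$.

Since $L$ is odd, $1$ is the only real $L$th root of unity. We can therefore choose logarithms of the values of $Y$ at these roots which are real at $1$ and conjugate at conjugate roots. The polynomial $\Lambda$ of degree less than $L$ which interpolates them has real coefficients.

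The Taylor polynomials of $\exp\Lambda$ converge uniformly on the closed unit disc. A Taylor polynomial $\Theta(\zeta)=\sum_i\theta_i\zeta^i$ of high degree thus has no zeros there, and its values at the $L$th roots of unity are as close as we wish to those of $Y$. By discrete Fourier inversion, the periodic sequence

$$y'_j=\sum_{i\equiv j\ (\mathrm{mod}\ L)}\theta_i$$

is as close as we wish to $y$. Fix $\Theta$ with $\bar A(y')<0$.

*Step 4: the ARMA filter.* For $0<a<1$, define $\psi$ by

$$\sum_{j\ge0}\psi_j\zeta^j=\frac{\Theta(a\zeta)}{1-a^L\zeta^L}.$$

This function has neither zeros nor poles in the closed unit disc, so it defines a causal invertible ARMA filter. We have $\psi_j=a^jy'_j$ for $j\ge\deg\Theta$, and $|\psi_j|\le a^j\sum_i|\theta_i|$ for all $j\ge0$. Summing geometric series gives, as $a\uparrow1$,

$$(1-a^{2L})\sum_j\psi_j\psi_{j+\tau}\to\sum_{j=0}^{L-1}y'_jy'_{j+\tau},\qquad(1-a^{4L})K_\tau(\psi)\to\bar K_\tau(y').$$

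For the second limit, first fix $h=k-j$ in (6). Then use dominated convergence in $h$, each rescaled term being bounded by a constant times $C_h$.

The standardized filter therefore has $\mu_\tau\to\bar M_\tau(y')$ and $\kappa_\tau=\delta_a(\bar K_\tau(y')+o(1))$, where

$$\delta_a=\frac1{(1-a^{4L})\|\psi\|_2^4}\to0 .$$

Since $\nu_\tau=2\mu_\tau^2+\kappa_\tau$, we obtain $\sum c_\tau\nu_\tau\kappa_\tau=\delta_a(2\bar A(y')+o(1))$. This is negative for $a$ close to one. ∎

### Proof of Theorem 3 and its corollaries

(i) Let $\boldsymbol u$ have nonzero entries $u_j$ and $u_l$, where $j\ne l$. For $\tau\in\mathcal T_2$, the sign condition and (11) give $0\le q_\tau\le\bar\nu_\tau$. Hence $G_\tau\ge(\bar\nu_\tau-q_\tau)^2$ and $\Phi(\boldsymbol u)\ge0$.

Suppose that $\Phi(\boldsymbol u)=0$. Then $\bar\nu_\tau=q_\tau$ for each $\tau\in\mathcal T_2$. By (11), $\kappa_{\tau j}=\kappa_{\tau l}=0$ and $\mu_{\tau j}=\mu_{\tau l}$, so $\eta_{\tau jl}=0$ by (2). If $b>0$, then also $V_\tau=0$, and thus $\mu_{\tau j}=\mu_{\tau l}$, for each $\tau\in\mathcal T_1$. This contradicts (A). Note that the argument uses the sign of $\kappa_{\tau i}$ only for those $i$ with $u_i\ne0$.

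(ii) Let $\tau\in\mathcal T_2$ be unsafe. Truncating a filter with a negative cumulant gives a finitely supported $f$ with $K_\tau(f)<0$. Let $g_0=g_\tau=1$, and let all other $g_j$ be zero. Then $M_\tau(g)=1/2$, and $M_h(g)=0$ for every other $h\ge1$. Lemmas 3 and 2 now give the claim.

For Corollary 1, Theorem 1 shows that under (4) each heteroscedastic component has $\kappa_\tau>0$. By (2), $\eta_{\tau jl}>0$ for every pair containing such a component. Thus (A) holds and part (i) applies. If (4) fails, Theorem 1 provides an unsafe lag and part (ii) applies.

For Corollary 2, we have $\rho=\alpha$ and $\lambda=3\alpha$, and $3\alpha(1-\alpha^2)<2(1-3\alpha)$ when $0<\alpha\le2/9$. Every lag is then unsafe by Theorem 2(ii), and part (ii) applies. ∎

### Proof of Theorem 4

(i) For a single component, (6) gives $\kappa_0=3\sum_{j,k}C_{j-k}\psi_j^2\psi_k^2$. This is nonnegative, and it is positive if $\alpha>0$. We also have $f_j^2g_k^2+f_k^2g_j^2\ge2|v_jv_k|$ and, for $v_j=\psi_j\psi_{j+\tau}$,

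$$2|v_jv_k|\le\psi_j^2\psi_k^2+\psi_{j+\tau}^2\psi_{k+\tau}^2 .$$

Using both inequalities in (6) yields

$$\kappa_\tau\ge-\sum_{j,k}C_{j-k}|v_jv_k|\ge-\kappa_0/3 .\tag{13}$$

Fix a unit vector $\boldsymbol u$ and write

$$a_i=\kappa_{0i},\qquad k=\sum_ia_iw_i^2,\qquad\Delta=\sum_ia_iw_i(1-w_i).$$

Then $q_0=2+k$ and $\bar\nu_0=q_0+\Delta$, so (11) gives

$$G_0\ge2q_0\Delta+\Delta^2.\tag{14}$$

We claim that, for every $\tau\ge1$,

$$G_\tau\ge-\tfrac23q_0\Delta .\tag{15}$$

Suppose first that $q_\tau\ge0$. By (11) and (13), $\bar\nu_\tau-q_\tau\ge-\Delta/3$. Also $q_\tau\le q_0$, since these are an autocovariance and the variance of $(\boldsymbol u^T\boldsymbol s_t)^2$. Hence $G_\tau\ge2q_\tau(\bar\nu_\tau-q_\tau)\ge-\frac23q_0\Delta$.

Suppose next that $y=-q_\tau>0$, and write $m=|m_\tau|$. By (13), $y\le k/3-2m^2$. Thus $y\le k/3$ and $m^2\le k/6$.

Relabel the components so that $w_1$ is the largest weight, and put $\varepsilon=1-w_1$. For $i\ne1$ we have $w_i\le1-w_i$, so $-\sum_{i\ne1}\kappa_{\tau i}w_i^2\le\Delta/3$. Since every $|\mu_{\tau i}|\le1$, we have $|\mu_{\tau1}|w_1\le m+\varepsilon$. Using $\kappa_{\tau1}=\nu_{\tau1}-2\mu_{\tau1}^2$ and writing $Z=|\nu_{\tau1}|w_1^2$, we get

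$$y\le Z+2\mu_{\tau1}^2w_1^2-2m^2+\Delta/3\le Z+2\varepsilon(2m+\varepsilon)+\Delta/3 .$$

As $Z^2\le w_1\nu_{\tau1}^2$, it follows that

$$G_\tau\ge Z^2-y^2\ge-2y(y-Z)\ge-\tfrac23k\big(2\varepsilon(2m+\varepsilon)+\Delta/3\big).$$

For every $i$ we have $\varepsilon\le1-w_i$ and $w_i\le1-\varepsilon$, so that $\varepsilon k\le(1-\varepsilon)\Delta$. Therefore

$$G_\tau\ge-\tfrac23\Delta\big(4m+2\varepsilon(1-\varepsilon)+k/3\big).$$

Finally, $4m\le1+4m^2\le1+2k/3$ and $2\varepsilon(1-\varepsilon)\le1/2$. The last parenthesis is thus at most $3/2+k<q_0$, which proves (15).

Since $c\ge|\mathcal T|/3$, inequalities (14) and (15) give

$$\Phi(\boldsymbol u)\ge(1-b)c\,\Delta^2 .$$

Let $\boldsymbol u$ have at least two nonzero entries. If $\Delta>0$, then $\Phi(\boldsymbol u)>0$. If $\Delta=0$, then $a_i=0$ on the support of $\boldsymbol u$. By (13) all $\kappa_{\tau i}$ are nonnegative there, and the proof of Theorem 3(i) gives $\Phi(\boldsymbol u)>0$. This proves consistency.

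Moreover, $\eta_{0jl}=2(a_j+a_l)+a_j^2+a_l^2$. This is positive if either component is heteroscedastic, which proves the statement about (A).

(ii) Let $f=(1,1,-1,-1,1,1,\dots)$ and $g=(1,1,\dots,1)$, both of length $N$. Then $M_\tau(g)\to1$ for each $\tau$. For odd $\tau$ the products $f_jf_{j+\tau}$ alternate in sign, so (9) holds. Also $K_0(f)/N\to3\sum_hC_h=C_1(\lambda+6/(1-\rho))$. Hence

$$\frac1{NC_1}\sum_{\tau\in\mathcal T_2}c_\tau M_\tau(g)^2K_\tau(f)\to c\Big(\lambda+\frac6{1-\rho}\Big)+|\mathcal T|\Big(\lambda-\frac{2(1-3\rho)}{1-\rho^2}\Big).$$

For $\beta=0$ and $\alpha\downarrow0$, the right side tends to $6c-2|\mathcal T|<0$. Choose $\alpha>0$ so small that the right side is negative and $105\alpha^4<1$, and then choose $N$ large. Lemmas 3 and 2 complete the proof. ∎

### Positivity of (5)

Under Theorem 3(i), every $\eta_{\tau jl}$ with $\tau\in\mathcal T_2$ is nonnegative by (2). Assumption (A) then makes (5) positive.

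Under Theorem 4(i) with $c=1$, fix $\tau\in\mathcal T$ and put $S=\nu_{\tau j}+\nu_{\tau l}$ and $T=S-4\mu_{\tau j}\mu_{\tau l}$. By (2), $\eta_{\tau jl}\ge ST/2$. Both $S$ and $T$ are at least $\kappa_{\tau j}+\kappa_{\tau l}\ge-(a_j+a_l)/3$, and $|S-T|\le4$. If they have opposite signs, the positive one is at most $4$. In all cases, therefore, $\eta_{\tau jl}\ge-\frac23(a_j+a_l)$.

Since $|\mathcal T|\le3$, it follows that $\sum_{\tau\in\mathcal T_2}\eta_{\tau jl}\ge a_j^2+a_l^2$. This is positive unless both components are Gaussian, and in that case the first argument applies. ∎
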